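# On the Inversion of Induction Heads in In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An induction head answers a query by attending to the correct label and copying it. A two-layer transformer can also do the opposite: attend to everything *except* the correct label, and subtract the result from the average of the context. We call this an *inverted induction head* and ask whether training ever selects it. We study the disentangled transformer of Musat et al. (2025), with all weights trained together by gradient flow from zero. We prove that the outcome depends on where the queried pair lies among the $N$ pairs of the context, with a sharp threshold. If the geometric mean of its relative position is above $e^{-2}$ (and is not $e^{-1}$), an ordinary induction head appears and the loss drops abruptly. Below $e^{-2}$, the model learns the inverted head and its loss follows the smooth curve $e^{-t/(2N^2)}$. The inversion is permanent: the task is solved, but the ordinary head never emerges.

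## 1 Introduction

Language models can use associations that they have seen only in their prompt, an ability called *in-context learning* (ICL; Brown et al., 2020). Olsson et al. (2022) connected it to *induction heads*, which find the token that followed an earlier occurrence of the query and copy it.

Musat et al. (2025) studied how this circuit forms in a minimal transformer. They proved that training stays in a 19-dimensional subspace. They then kept three of the 19 coordinates, always queried the last pair, and proved that an induction head emerges in time $\Theta(N^2)$. Their experiments support the hypothesis that low loss and the induction head arrive together.

The same subspace contains a second solution, in which the attention score and the output weight both have the opposite sign. It needs output weights of order $N$, so one might expect training from zero to miss it. We ask: *can training find the inverted solution, and what decides between the two?*

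We make three contributions:

1. We prove a **sharp threshold** between the two circuits when all weights are trained (Section 3.3). It depends on the data only through $\mathbb E\log(N/q)$, where $q$ is the index of the queried pair.
2. We find the **limiting loss curve** on each side. It is a step for the ordinary head and an exponential for the inverted head.
3. We prove that the **inversion is permanent**, because a loss barrier separates the two signs (Section 3.4).

## 2 Ordinary and Inverted Induction Heads

Consider context tokens $\mathbf x_1,\dots,\mathbf x_n$ followed by a query equal to $\mathbf x_{k-1}$. The correct answer is $\mathbf x_k$. In both circuits, the first layer writes each item into the position of its label, so that the second layer can recognize position $k$.

An **ordinary induction head** gives position $k$ a high score and outputs what it retrieves.

An **inverted induction head** gives position $k$ a low score, and so retrieves the average of the other tokens. The first layer supplies the average of all tokens at the query position. The output layer takes the difference:
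$$
n\cdot\frac1n\sum_j\mathbf x_j\;-\;(n-1)\cdot\frac1{n-1}\sum_{j\ne k}\mathbf x_j\;=\;\mathbf x_k .
$$

## 3 Inversion in Simplified Transformers

### 3.1 Disentangled Transformer

We use the task and model of Musat et al. (2025), whose residual stream is disentangled as in Friedman et al. (2023).

#### 3.1.1 Data Distribution

There are $N$ items $\mathbf a_i$, labels $\mathbf b_i$ and positional embeddings $\mathbf p_i$ in $\mathbb R^D$, with $D$ even. The matrix $\mathbf M$ swaps the two halves of a vector. The input $\mathbf X$ has rows
$$
\mathbf X_{2i-1}=[\mathbf a_i\mid\mathbf p_i],\qquad \mathbf X_{2i}=[\mathbf b_i\mid\mathbf M\mathbf p_i],\qquad \mathbf X_{2N+1}=[\mathbf a_q\mid\mathbf 0],
$$
and the target is $\mathbf b_q$.

#### 3.1.2 Architecture

With a masked row-wise softmax, the model computes
$$
\mathbf H_1=[\mathbf X\mid\operatorname{softmax}(\mathbf X\mathbf W^{(1)}\mathbf X^\top)\mathbf X],\qquad
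\mathbf H_2=[\mathbf H_1\mid\operatorname{softmax}(\mathbf H_1\mathbf W^{(2)}\mathbf H_1^\top)\mathbf H_1].
$$
The population loss is $\mathcal L=\mathbb E\|(\mathbf H_2\mathbf W^{(3)})_{2N+1}-\mathbf b_q\|^2$.

### 3.2 Training Dynamics

**Assumption 1. Gradient Flow from Zero.** All three matrices start at zero and follow $d\mathbf W/dt=-D\,\nabla_{\mathbf W}\mathcal L$.

**Assumption 2. Orthonormal, Symmetric Inputs.** The $2N$ vectors $\mathbf a_i,\mathbf b_i$ are orthonormal, and so are the $2N$ vectors $\mathbf p_i,\mathbf M\mathbf p_i$. The data distribution is invariant under a common orthogonal map of the items and labels. It is also invariant under applying $\mathbf M$, or $\operatorname{diag}(\mathbf E,\mathbf E)$ with $\mathbf E$ orthogonal, to all $\mathbf p_i$.

For $D\ge2N$, such data are obtained by applying uniformly random symmetries to one orthonormal configuration.

**Assumption 3. Strict Causal Mask.** Each position attends only to earlier positions. The first position, which has none, attends to itself.

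Musat et al. (2025, Appendix B) also use a strict mask for their $\Theta(N^2)$ bound.

Their Theorem 1 states that training from zero preserves the form
$$
\mathbf W^{(1)}=\begin{bmatrix}\alpha_1\mathbf I&0\\0&\alpha_2\mathbf I+\alpha_3\mathbf M\end{bmatrix},\qquad
\mathbf W^{(3)}=[\gamma_1\mathbf I\mid0\mid\gamma_2\mathbf I\mid0\mid\gamma_3\mathbf I\mid0\mid\gamma_4\mathbf I\mid0]^\top,
$$
$$
\mathbf W^{(2)}=\begin{bmatrix}\beta_1\mathbf I&0&\beta_2\mathbf I&0\\0&\beta_3\mathbf I+\beta_4\mathbf M&0&\beta_5\mathbf I+\beta_6\mathbf M\\\beta_7\mathbf I&0&\beta_8\mathbf I&0\\0&\beta_9\mathbf I+\beta_{10}\mathbf M&0&\beta_{11}\mathbf I+\beta_{12}\mathbf M\end{bmatrix}.
$$
Their proof needs only the symmetries in Assumption 2. These act orthogonally on the weights, preserve $\mathcal L$, and fix exactly this subspace. The 19 basis matrices are orthogonal with squared norm $D$. Hence the pseudo-parameters $\theta\in\mathbb R^{19}$ obey $\theta'=-\nabla_\theta\mathcal L$, and our time unit agrees with theirs.

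We replace their choice $q=N$ by a distribution.

**Assumption 4. Query Position.** For a fixed $x_0\in(0,1)$ we have $q\ge x_0N$ almost surely, and
$$
\mathbb E\log(N/q)\to\mu\qquad\text{as }N\to\infty .
$$

Thus $e^{-\mu}$ is the limiting geometric mean of $q/N$.

### 3.3 The Inversion Threshold

Let $Q_j$ be the second-layer attention paid by the query to position $j$. The correct label is at position $2q$, and uniform attention is $1/(2N)$.

**Theorem 1.** *Let Assumptions 1–4 hold with $\mu\notin\{1,2\}$, and put*
$$
t_*=\frac{4N^2}{(\mu-1)^2\log N}.
$$
*The following hold as $N\to\infty$.*

*(a) **Ordinary head.** Let $\mu<2$ and fix $\ell\in(0,1)$. The loss first reaches $\ell$ at time $(1+o(1))t_*$. At that time $\alpha_3,\beta_2,\gamma_3\to+\infty$ and $Q_{2q}=\Theta(1/\sqrt{\log N})$.*

*(b) **Inverted head.** Let $\mu>2$. Then*
$$
\sup_{t\ge0}\big|\mathcal L(t)-e^{-t/(2N^2)}\big|\to0 .
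$$
*For each fixed $\Lambda>0$, uniformly over $2t_*\le t\le\Lambda N^2$, we have $\beta_2,\gamma_3\to-\infty$ and*
$$
\gamma_2=-(1+o(1))\gamma_3,\qquad \frac{\gamma_3}{2N}=-\big(1-e^{-t/(4N^2)}\big)+o(1),
$$
$$
2NQ_{2q}\to0,\qquad 2NQ_j\to1\quad\text{for all } j\le 2N \text{ outside the queried pair}.
$$

For $q=\lceil xN\rceil$, the threshold is $x=e^{-2}\approx0.135$. If $q$ is uniform between $0.01N$ and $0.5N$, then $\mu\approx1.61$ and the head is ordinary. If $q$ is uniform between $0.01N$ and $0.25N$, then $\mu\approx2.25$ and the head is inverted.

*Proof Sketch.* With untrained attention, $\gamma_2$ and $\gamma_3$ both read the average of the context. The weight $\gamma_4$ reads an average of prefix averages, which weights relative position $x$ by $\log(1/x)$. This function has mean 1 and second moment 2 on $(0,1)$. The output layer therefore first solves the normal equations
$$
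(\gamma_2+\gamma_3)+\gamma_4=1,\qquad(\gamma_2+\gamma_3)+2\gamma_4=\mu ,
$$
and reaches $\gamma_2\approx\gamma_3\approx1-\mu/2$. Next $\alpha_3$ grows, and $\beta_2$ acquires the sign of $\gamma_3$. The two then reinforce each other (Appendix B).

With a positive sign, attention to the label grows explosively (Appendix C). With a negative sign, the output weights must grow to order $N$, which magnifies every irregularity in the attention. We control this with a Lyapunov function in which the leading errors cancel (Appendix D). ∎

### 3.4 Permanence of the Inversion

**Proposition 1.** *Take any $\theta\in\mathbb R^{19}$ and any prompt with $1<q<N$ whose squared error is less than $1/2$. Then $\gamma_3\ne0$. If $\gamma_3<0$, then $Q_{2q}<1/\min(q,N-q+1)$.*

The proof is in Appendix A.5.

**Definition 1. Time until ICL** (Musat et al., 2025). Let $t_{\rm ICL}=\inf\{t:\min(\alpha_3,\beta_2,\gamma_3)\ge\tfrac12\}$.

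**Corollary 1.** *If $\mu>2$ and $N$ is large, then $\gamma_3(t)<0$ for all $t\ge2t_*$, and $t_{\rm ICL}=\infty$. Nevertheless, the loss reaches each fixed $\ell\in(0,1)$ at time $(2+o(1))N^2\log(1/\ell)$.*

*Proof.* For large $N$ we have $q>1$ and $2\le\mathbb E\log(N/q)\le\mathbb P(q<N)\log(1/x_0)$. By Proposition 1, every $\theta$ with $\gamma_3=0$ therefore has loss at least $1/\log(1/x_0)$. By Theorem 1(b), for a large fixed $\Lambda$ the loss at time $\Lambda N^2$ is below this value. The loss never increases, so $\gamma_3$ cannot return to zero. Finally, Appendices B and D give a time $t_1<2t_*$ such that $\beta_2\le o(1)$ on $[0,t_1]$ and $\gamma_3<0$ on $[t_1,\Lambda N^2]$. The hitting time follows from the loss curve. ∎

## 4 Discussion

### 4.1 Why does the position of the pair decide the sign?

When answers lie early in the context, the best initial guess favors early tokens. The path through both attention layers already does this. For $\mu>2$ the model sharpens the preference by subtracting some of the plain average. Half of that subtraction is assigned to $\gamma_3$. Once $\gamma_3$ is negative, the second layer lowers the loss by looking away from the correct label.

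The three-parameter model cannot show this effect. If $\gamma_3$ is the only output weight, a negative value gives a loss above its initial value 1.

### 4.2 Abrupt and Gradual Learning

Attention to one label can rise far above $1/(2N)$, but it can fall by only $1/(2N)$. The ordinary head gains from the exponential in the softmax, which makes its transition abrupt. The inverted head forms its attention pattern while the loss is still $1-o(1)$. It then solves a linear regression on a signal of size $1/(2N)$, which produces the exponential curve.

Two common signs of induction are a sudden drop in the loss and high attention to the correct label. For $\mu>2$, the model matches the query to its earlier occurrence and retrieves the label while showing neither.

## 5 Related Work

**Induction Heads.** Reddy (2023) explained abrupt emergence with a three-parameter phenomenological model. Bietti et al. (2023), Nichani et al. (2024) and Chen et al. (2024) derived induction heads from staged training. Our closest predecessor is Musat et al. (2025), from whom we take the model and the invariant subspace. Their dynamical theorem trains three coordinates up to the value $1/2$, whereas Theorem 1 trains all weights down to arbitrarily small loss. Gibson et al. (2026) give an effective theory of induction-head formation with the same four output paths. They constrain the path weights to be nonnegative, which excludes inversion.

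**Circuit Selection.** Musat et al. (2026) extend the invariant subspace to deeper models and more tasks. They study competition with in-weights learning, and how initialization chooses among induction circuits. In our result the initialization is fixed and the data choose the sign of the circuit. The profile $\log(1/x)$ of two untrained causal layers is known from work on position bias (Chowdhury, 2026).

**Negative Heads.** In one-layer models for in-context linear regression, Cui et al. (2024) and He et al. (2025) found positive and negative heads working together, and He et al. analyze how their score and output weights come to share a sign. That is the closest precedent for the mutual reinforcement of $\beta_2$ and $\gamma_3$. Ye et al. (2024) build the subtraction of attention maps into the architecture. Copy-suppression heads (McDougall et al., 2023) attend to a token and lower its prediction. An inverted head reverses both signs and so raises it.

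## 6 Conclusion

In a minimal transformer, moving the queried pair toward the start of the context changes the algorithm that gradient flow learns. The change occurs at geometric-mean position $e^{-2}$. A regression solved before attention has learned anything sets the sign of one output weight, and this sign determines both the circuit and the shape of the loss curve.

## 7 Limitations

Our proofs use orthonormal inputs, squared loss, population gradient flow and the strict mask. Allowing self-attention changes the first-layer dynamics, and we make no claim for that case.

We do not treat the threshold $\mu=2$, or the value $\mu=1$ at which the leading force on $\alpha_3$ vanishes. Assumption 4 also excludes queries that are uniform over the whole context.

The results are asymptotic, and we report no experiments. Some time scales are separated only by a factor $\log N$, so the boundary may differ noticeably at practical context lengths.

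---

## A Exact Dynamics

### A.1 Setup

Write $n=2N$, $k=2q$, and
$$
\alpha=\alpha_3,\quad\beta=\beta_2,\quad g=\gamma_3,\quad\eta=\gamma_4,\quad c=\gamma_3+\gamma_2,\quad\delta=\gamma_3-\gamma_2,\quad A=e^\alpha,\quad a=A/n .
$$
We call $\alpha_1,\beta_1,\beta_7,\dots,\beta_{12}$ the *minor parameters*. An even $k\in[x_0n,n]$ is *admissible*, and all estimates are uniform over admissible $k$. Expectations are over $k$, primes are time derivatives, and $\tilde O$ hides powers of $\log n$.

Put $\omega_j=1+\log(n/j)$. Then $\sum_j\omega_j^2\lesssim n$, and the average of $\omega_1,\dots,\omega_j$ is $O(\omega_j)$.

Each stage of training is handled by a continuity argument. We assume a list of bounds up to the current time and determine which can fail first.

### A.2 Forward Pass

Identify the context tokens with the standard basis $e_1,\dots,e_n$. The query is $e_{k-1}$ and the target is $e_k$.

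**First layer.** Let $T_j$ be the attention distribution of position $j\le n$.

- We have $T_1=T_2=e_1$.
- For odd $j\ge3$, $T_j$ puts weight $\tau_j=1/(j-1)$ on each earlier position.
- For even $j\ge4$, it puts $w_j=A/(A+j-2)$ on $j-1$, and $\tau_j=1/(A+j-2)$ on each of $1,\dots,j-2$.

Set $w_j=0$ in the first two cases. With $U_j$ uniform on $\{1,\dots,j-2\}$,
$$
\partial_\alpha T_j=w_j(e_{j-1}-T_j)=w_j(1-w_j)(e_{j-1}-U_j).\tag{1}
$$
For admissible $k$ we have $w_n\le w_k\lesssim w_n$ and $1-w_k\asymp1-w_n$. We write $\sigma_k=\beta w_k$, so that
$$
\sigma_k'=w_k\beta'+\sigma_k(1-w_k)\alpha'.\tag{2}
$$
The first-layer attention of the query is
$$
u=\frac{1-\lambda}n\mathbf 1+\lambda e_{k-1},\qquad\lambda=\frac{e^{\alpha_1}-1}{e^{\alpha_1}+n-1}.
$$

**Second layer.** Let $\bar u$ be $u$ with the two entries of every pair exchanged. The query gives position $j$ the score
$$
\beta_1\mathbb 1_{j=k-1}+\beta T_{j,k-1}+(\beta_7+\beta_9)u_j+\beta_{10}\bar u_j+(\beta_8+\beta_{11})\langle u,T_j\rangle+\beta_{12}\langle\bar u,T_j\rangle .
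$$
Put $b=\beta+\lambda(\beta_8+\beta_{11})$. After removing a constant, the scores are
$$
s_j=\begin{cases}0&j\le k-2,\\ \beta_1+\lambda(\beta_7+\beta_9)&j=k-1,\\ bw_k+\lambda\beta_{10}&j=k,\\ (b+\lambda\beta_{12})\tau_j&j>k.\end{cases}\tag{3}
$$
Let $Z=\sum_je^{s_j}$, $Q_j=e^{s_j}/Z$ and $h=\sum_jQ_jT_j$. The output, residual and loss are
$$
z=\gamma_1e_{k-1}+\gamma_2u+gQ+\eta h,\qquad r=e_k-z,\qquad\mathcal L=\mathbb E\|r\|^2 .
$$
The parameters $\alpha_2,\beta_3,\dots,\beta_6$ do not appear, so they remain zero. We also record that
$$
h_i=\sum_{j>i}Q_j\tau_j\qquad\text{for even }i.\tag{4}
$$

### A.3 Backward Pass

The negative derivative of $\|r\|^2$ with respect to $s_j$ is
$$
f_j=2Q_j\big[g(r_j-\langle Q,r\rangle)+\eta\langle T_j-h,r\rangle\big].
$$
Put $F_7=F_9=\beta_1'$, $F_8=F_{11}=\beta'$, $F_{10}=\mathbb Ef_k$ and $F_{12}=\mathbb E\sum_{j>k}\tau_jf_j$. The chain rule gives
$$
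\gamma_1'=2\mathbb Er_{k-1},\quad\gamma_2'=2\mathbb E\langle u,r\rangle,\quad g'=2\mathbb E\langle Q,r\rangle,\quad\eta'=2\mathbb E\langle h,r\rangle,\tag{5}
$$
$$
\beta_1'=\mathbb Ef_{k-1},\qquad\beta'=\mathbb E[w_kf_k]+F_{12},\qquad\beta_i'=\lambda F_i\quad(i\ge7),\tag{6}
$$
$$
\alpha'=b\,\mathbb E[w_k(1-w_k)f_k]-(b+\lambda\beta_{12})\mathbb E\sum_{j>k}w_j\tau_jf_j+2\eta\,\mathbb E\sum_jQ_j\langle\partial_\alpha T_j,r\rangle.\tag{7}
$$
For $\alpha_1$ we use $\varphi=\alpha_1+(n-1)(1-e^{-\alpha_1})$, which has the same sign. Since $d\varphi/d\alpha_1=1/u_{k-1}$, $\partial_{\alpha_1}u=u_{k-1}(e_{k-1}-u)$ and $\partial_{\alpha_1}\lambda=(1-\lambda)u_{k-1}$,
$$
\varphi'=\gamma_2(\gamma_1'-\gamma_2')+(1-\lambda)\sum_{i=7}^{12}\beta_iF_i.\tag{8}
$$
Finally, the flow exists for all time, because
$$
\int_0^t\|\theta'\|^2=1-\mathcal L(t)\le\min(1,2\mathbb Ez_k).\tag{9}
$$

### A.4 The Two-Layer Profile

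Let $G=\sum_{j\le n}T_j$ and $\nu=\|G\|^2/n$. Note that $\sum_iG_i=n$.

**Lemma 1.** *For all $A>0$ we have $|\partial_\alpha G_i|\le G_i\lesssim\omega_i$ and $3/2\le\nu\lesssim1$. For $1/e\le A\le n$,*
$$
-\partial_\alpha\nu=a\big(\log(1/a)+O(1)\big),\qquad\partial_\alpha G_k=O(a).
$$
*If also $a=o(1)$, then $\nu=2+o(1)$ and $G_k=\log(n/k)+o(1)$.*

*Proof.* The upper bounds follow from (1) and $\tau_j\le1/(j-2)$. For $j\ge3$ and $j'<j$, the support of $T_{j'}$ lies in $\{1,\dots,j-2\}$, so $\langle T_{j'},T_j\rangle=\tau_j$. Therefore
$$
n\nu=4+\sum_{j\ge3}\big(2(j-1)\tau_j+\|T_j\|^2\big).
$$
Odd terms are at least 2, and even terms are at least $2(1-w_j)+w_j^2\ge1$. Thus $\nu\ge3/2$. Differentiating the even terms, with $i=j-2$, gives
$$
-\partial_\alpha\nu=2a\sum_{i=2,4,\dots,n-2}\frac{i^2+2i+A}{(A+i)^3}=2a\Big(\tfrac12\log\frac nA+O(1)\Big).
$$
Also $\partial_\alpha G_k=-\sum_{j>k}w_j\tau_j=O(a)$. At $A=1$ we have $\nu=2+o(1)$ and $G_k=\log(n/k)+o(1)$. Integrating in $\alpha$ proves the last claim. ∎

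### A.5 Proof of Proposition 1

If $z_i\ge z_k$ for some $i\ne k$, then $\|r\|^2\ge(1-z_k)^2+z_i^2\ge1/2$. So $z_k>z_i$ for all $i\ne k$.

For even $i$ we have $z_i=\gamma_2(1-\lambda)/n+gQ_i+\eta h_i$, and $h_i$ is monotone in even $i$ by (4). Hence $\eta h_i\ge\eta h_k$ holds either for all $q-1$ earlier labels or for all $N-q$ later labels. For these labels, $gQ_k>gQ_i$. Thus $g\ne0$, and if $g<0$ each of them receives more attention than position $k$. ∎

## B Selection of the Sign

### B.1 Summary

Fix $K\ge1$, and let $t_1$ be the first time at which $|\sigma_n|=K$. Constants in this appendix may depend on $K$, $x_0$ and $\mu$. Put $g_*=1-\mu/2$ and $\varsigma=\operatorname{sign}g_*$. Let $m(t)$ be the maximum of $1+|\beta|+|\gamma_2|+|g|+|\eta|$ over $[0,t]$.

The trajectory is *regular* for as long as the minor parameters lie in $[-1,1]$, $m\le\log^2n$ and $\sigma_n\le K$.

**Proposition 2.** *We have $t_1=(1+o(1))t_*$ and $\int_0^{t_1}m^3=o(n^2)$. On $[0,t_1]$ the trajectory is regular, the minor parameters are $o(1)$, $m\lesssim\sqrt{\log n}$, and $\varsigma\beta\ge-o(1)$. At $t_1$, both $\varsigma\beta$ and $\varsigma g$ tend to $+\infty$.*

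### B.2 Reduced Equations

**Lemma 2.** *While the trajectory is regular, $\gamma_1=O(m/n)$, $\mathcal L=1-O(m/n)$ and $F_i=O(m^3/n)$. Each minor parameter has derivative $O(m^3/n^2)$. Up to errors $O(m^3/n)$,*
$$
\begin{aligned}
nc'&=4(1-c-\eta)+2\mathbb E[e^{\sigma_k}-1],& n\eta'&=2(\mathbb EG_k-c-\nu\eta),\\
n\delta'&=2\mathbb E[e^{\sigma_k}-1],& n\beta'&=2g\,\mathbb E[w_ke^{\sigma_k}],
\end{aligned}
$$
$$
n\alpha'=2g\beta\,\mathbb E[w_k(1-w_k)e^{\sigma_k}]+2\eta\,\mathbb E\partial_\alpha G_k-\eta^2\partial_\alpha\nu .
$$

*Proof.* We have $\lambda=O(1/n)$, so (3) gives $Z=n+O(m)$. Hence $Q_{k-1}=O(1/n)$, $Q_k=e^{\sigma_k}/n+O(m/n^2)$, and $Q_j=1/n+O(m/n^2)$ otherwise. It follows that $h_{k-1}=O(1/n)$ and $h_i=G_i/n+O(m\omega_i/n^2)$ for $i\ne k-1$.

Now (5) reads $\gamma_1'=-2\gamma_1+O(m/n)$, so $\gamma_1=O(m/n)$. Therefore
$$
r=e_k-\frac{c\mathbf 1+\eta G}{n}+\xi,
$$
where $\xi_{k-1},\xi_k=O(m/n)$ and $\xi_j=O(m^2\omega_j/n^2)$ otherwise. Substitution into (5) and (9) gives the claims about $c,\delta,\eta$ and $\mathcal L$.

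The same expansion shows that $\langle Q,r\rangle$ and $\langle h,r\rangle$ are $O(m/n)$. It also shows that $\langle T_j,r\rangle$ and $\langle\partial_\alpha T_j,r\rangle$ are $O(m\omega_j/n)$. Thus $f_k=2ge^{\sigma_k}/n+O(m^2/n^2)$, while $f_j=O(m^2/n^2)$ for $j=k-1$ and $j>k$. Equations (6) and (8) give the claims about $\beta$, the $F_i$ and the minor parameters.

In (7), the second term is $O(m^3/n^2)$. Replacing $Q_j$ by $1/n$ and dropping $\xi$ in the third term costs the same amount. What remains of that term is $(2\eta/n)\mathbb E\langle\partial_\alpha G,e_k-\eta G/n\rangle$, because $\langle\partial_\alpha G,\mathbf 1\rangle=0$. ∎

**Lemma 3.** *While the trajectory is regular, $c,\eta=O(1)$. If also $\alpha\ge-1$ and $a,\sigma_n=o(1)$ uniformly on $[0,t]$, then $(c,\eta)=(2-\mu,\mu-1)+o(1)$ on $[n\log n,t]$.*

*Proof.* The vector $v=(c/\sqrt2,\eta)$ satisfies
$$
nv'=-2\begin{bmatrix}2&\sqrt2\\\sqrt2&\nu\end{bmatrix}v+O(1).
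$$
The matrix is uniformly positive definite by Lemma 1, so $v$ stays bounded. Under the additional hypotheses, the deviation of $v$ from the claimed limit satisfies the same equation with forcing $o(1)$. ∎

In particular, for $1/e\le A\le n$,
$$
n\alpha'=2g\beta\,\mathbb E[w_k(1-w_k)e^{\sigma_k}]+a\big(\eta^2\log(1/a)+O(1)\big)+O(m^3/n).\tag{10}
$$

### B.3 Proof of Proposition 2

**Stage 1: until $\alpha=\log\log n$.** Assume that $t\le2t_*$, that $\alpha\ge-1$, and that $\beta$, $\delta$ and the minor parameters lie in $[-1,1]$. Then $m=O(1)$ and Lemma 3 applies. Up to time $n\log n$ we have $\alpha,\beta,\delta=o(1)$. Afterwards (10) gives $\alpha'=(1+o(1))e^\alpha/t_*$, so
$$
e^{-\alpha}=1-t/t_*+o(1).
$$
Also $|\beta'|,|\delta'|\lesssim A/n^2\lesssim\alpha'/\log n$, so $\beta,\delta=o(1)$. The minor parameters are $O(1/\log n)$. Hence the stage ends with $\alpha=\log\log n$, at time $(1+o(1))t_*$, and $g=(c+\delta)/2=g_*+o(1)$.

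**Stage 2: until $\varsigma\beta=R$, for a fixed $R>0$.** Assume that $a\le1/\log n$, that $|g_*|/2\le\varsigma g\le|g_*|+R+1$, and that the trajectory is regular. With $\bar w=\mathbb Ew_k\asymp a$, and using $A\ge\log n$,
$$
n\alpha'=((\mu-1)^2+o(1))\,a\log(1/a),\quad n\beta'=2\bar w(g+o(1)),\quad n\delta'=2\bar w(\beta+o(1)).
$$
Thus $\alpha$ and $\varsigma\beta$ increase. Since $g=g_*+\delta/2+o(1)$, integrating $d\delta/d\beta$ gives
$$
g^2=g_*^2+\beta^2/2+o(1).
$$
Further, $d\alpha/d(\varsigma\beta)\lesssim\log(1/a)=\log n-\alpha$, so $\log(1/a)\gtrsim_R\log n$ throughout. The stage therefore lasts $O_R(n^2/\log^2n)$. None of the assumed bounds fails, and $\varsigma\beta$ reaches $R$ while $\sigma_n=o(1)$.

This holds for every fixed $R$. We may therefore take $R=R_n\to\infty$ so slowly that $R_n^2\le\log\log n$, that the relation for $g^2$ and $\sigma_n=o(1)$ still hold, and that $\int m^3=o(t_*)$ over the stage.

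**Stage 3: until $t_1$.** Assume regularity, $\varsigma\beta,\varsigma\delta\ge R_n$ and $m\le\alpha$. These hold initially. Now $w_n\le K/R_n$, so $w_k\asymp a=o(1)$. Also $e^{\sigma_k}\asymp1$, $m^3=o(A)$ and $g=\delta/2+O(1)$. Lemma 2 and (10) give
$$
n|\beta|'\asymp a|\delta|,\qquad n|\delta|'\asymp a|\beta|,\qquad n\alpha'\gtrsim a|\beta\delta| .
$$
Hence $|\beta|$ and $|\delta|$ increase, $(\beta^2)'\asymp(\delta^2)'$, and $(\beta^2)'\lesssim\alpha'$. It follows that $m^2\lesssim R_n^2+\alpha\lesssim\alpha\le\log n$.

Finally, $dt\lesssim n^2R_n^{-2}e^{-\alpha}d\alpha$ with $\alpha\ge\log\log n$. The stage thus lasts $o(t_*)$ and contributes $o(n^2)$ to $\int m^3$. The minor parameters stay $o(1)$, and the stage ends at $t_1$. ∎

## C Proof of Theorem 1(a)

### C.1 Setup

Take $K=1$ and fix $\varepsilon\in(0,\sqrt\ell)$. Constants may depend on $\varepsilon$ and $\ell$. Put $g_1=g(t_1)\to\infty$, and
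$$
p_k=e^{\sigma_k}/n,\qquad\bar p=\mathbb Ep_k,\qquad p_*=\max_{k\text{ admissible}}p_k .
$$
We run from $t_1$ until $gp_*=1-\varepsilon$. We assume that the minor parameters lie in $[-1,1]$ and that
$$
\sigma_n\ge1,\quad\beta\le\log^2n,\quad g_1/2\le g\le\log^2n,\quad|\gamma_2|\le2g_1,\quad|\eta|\le g_1^{1/4}.
$$

### C.2 Growth of the Scores

These bounds give $1/n\le p_k\le2/g_1$. Hence $Q_k=(1+o(1))p_k$, and $Q_j\lesssim1/n$ for $j\ne k$. Also $h_{k-1}\lesssim p_k$, and $h_i\lesssim\omega_i/n$ for $i\ne k-1$. Consequently $z_k=gp_k+o(1)$, and for $j\notin\{k-1,k\}$,
$$
z_j=\rho+O\big((1+|\eta|)\omega_j/n\big),\qquad\rho:=\gamma_2(1-\lambda)/n+g/Z=O(g/n).\tag{11}
$$
For the remaining coordinate,
$$
z_{k-1}=\gamma_1+O(g_1^{1/4}p_*)+\tilde O(1/n),\qquad\gamma_1'=-2\mathbb Ez_{k-1},\tag{12}
$$
so $z_{k-1}=o(1)$. We obtain
$$
\langle u,r\rangle=O(g/n),\quad\langle Q,r\rangle=Q_kr_k+O(g/n),\quad\langle h,r\rangle=O(g/n+p_k|z_{k-1}|).\tag{13}
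$$
Since $r_k\ge\varepsilon/2$, this yields $f_k\asymp gp_k$, $f_{k-1}=o(g/n)$, and $f_j=\tilde O(p_k/n)$ for $j>k$.

In (7), the second term is $\tilde O((1-w_n)\bar p/n)$, because $\tau_j=(1-w_j)/(j-2)$ for even $j$. In the third term the constant $\rho$ cancels by (1). That term is therefore
$$
O\Big((1-w_n)|\eta|\Big(\frac{1+|\eta|}n+\bar p\Big)\Big)=o\big((1-w_n)g\bar p\big).
$$
Using (2), we conclude that
$$
\beta'\asymp g\bar p\,w_n,\qquad\alpha'\asymp g\bar p\,\sigma_n(1-w_n),\qquad\sigma_k'\gtrsim g\bar p\quad\text{for all admissible }k.\tag{14}
$$

### C.3 The Assumed Bounds Persist

By (14) and $\bar p\ge e^{\sigma_n}/n$, integrals from $t_1$ satisfy
$$
\int\frac gn\lesssim\int e^{-\sigma_n}d\sigma_n\lesssim1,\qquad\int g\bar p\lesssim\log n,\qquad\int\bar p\,p_*\lesssim\frac{p_*}{g_1}\lesssim g_1^{-2}.
$$
So the stage lasts $o(n)$, and $\beta\lesssim\log n$. By (13), $\gamma_2=-g_1+O(1)$ and $g\ge g_1-O(1)$. Moreover,
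$$
g^2=g_1^2+\Theta\Big(\int g\bar p\Big)+O(\sup g),\tag{15}
$$
which gives $g\lesssim\sqrt{\log n}$.

Since $p_*$ increases, (12) gives $|z_{k-1}|\lesssim g_1^{1/4}p_*+\tilde O(1/n)$. Then (13) gives $\eta=O(1)$. By (6) and (8), the minor parameters have derivatives $o(g/n)$ and stay $o(1)$. Thus the stage ends with $gp_*=1-\varepsilon$.

### C.4 The Drop in the Loss

Consider any time in the stage at which $gp_*\gtrsim1$. Then $\beta\ge\log(np_*)\gtrsim\log n$, whereas $\beta(t_1)\lesssim\sqrt{\log n}$.

Since $A(1-w_n)=(n-2)w_n$, (14) gives $A'\gtrsim n\sigma_n\beta'$. Hence $A\ge n$ once $\beta$ has grown by a constant. From then on $\sigma_n\ge\beta/2$, so at the time considered $A\gtrsim n\log^2n$. Thus $\beta-\sigma_n\le\beta n/A=o(1)$, and $p_k=(1+o(1))p_*$ for every admissible $k$. It follows that
$$
\mathcal L=(1-gp_*)^2+o(1).
$$
Also $\int g\bar p\gtrsim\beta-\beta(t_1)$, so (15) gives $g\asymp\sqrt{\log n}$ and $Q_k\asymp1/\sqrt{\log n}$.

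The loss is $1-o(1)$ at $t_1$ and $\varepsilon^2+o(1)<\ell$ at the end of the stage. It therefore reaches $\ell$ at time $t_1+o(n)$. At that time $gp_*\gtrsim1$ by (9), so the estimates above apply. ∎

## D Proof of Theorem 1(b)

### D.1 Summary

Fix a horizon $\Lambda n^2$ with $\Lambda\ge1$. We choose $K$ large, then $B$ large, and then let $n\to\infty$. Put
$$
\varepsilon=Ke^{-K},\qquad\vartheta=\varepsilon^{1/4},\qquad y=-g/n,\qquad V=\gamma_1^2+\tfrac12c^2+\eta^2+\beta^2 .
$$
Unless marked by a subscript, constants depend only on $x_0$ and $\Lambda$. We show that the trajectory stays in
$$
\mathcal I=\{\sigma_n\le-K,\ \beta\le-B\},
$$
where $|\sigma_k|e^{\sigma_k}\le\varepsilon$, and that $y$ follows $1-e^{-t/n^2}$. The use of squared norms below is in the spirit of the balance laws for homogeneous networks (Du et al., 2018).

### D.2 Reaching $g=-\log n$

At $t_1$ the trajectory is in $\mathcal I$. Let $t_2$ be the first later time at which $g=-\log n$. While the trajectory is regular and in $\mathcal I$, Lemmas 2 and 3 give
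$$
c,\eta=O_K(1),\qquad n\delta'\le-1,\qquad n(\beta^2)'\le5\varepsilon|\delta| .
$$
So $-g$ is uniformly large, $t_2-t_1\lesssim n\log n$, and $\beta^2\le\beta(t_1)^2+3\varepsilon\delta^2$. Thus $m\lesssim\log n$, the minor parameters stay $o(1)$, and regularity persists.

The trajectory cannot leave $\mathcal I$. On the face $\beta=-B$ we have $w_k\ge K/B$ and $\sigma_k\ge-B$, so $\beta'<0$. On the face $\sigma_n=-K$ we have $K/\log^2n\le w_n\le K/B$ and $e^{\sigma_k}\asymp_K1$. There $\beta'<0$, and (10) gives $\alpha'>0$ because $|g|\to\infty$. Hence $\sigma_n'<0$ by (2).

We need finer bounds on the minor parameters. Let $\Phi=\sup_{[0,t_2]}|\varphi|$, so that $|\lambda|\lesssim\Phi/n^2$. Lemma 2 and Proposition 2 give $\int_0^{t_2}|F_i|=o(n)$, and hence $\beta_i=o(\Phi/n)$ for $i\ge7$. Integrating (8), with $\int\gamma_2\gamma_1'=\gamma_1\gamma_2-\int\gamma_1\gamma_2'=o(1)$, gives $\varphi=-\gamma_2^2/2+o(1+\Phi)$. So $\Phi\lesssim\log^2n$, and at $t_2$,
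$$
V\lesssim\varepsilon g^2,\quad\varphi=-(\tfrac12+o(1))\gamma_2^2,\quad\beta_1=o(1),\quad\beta_i=\tilde O(1/n)\ \ (i\ge7).\tag{16}
$$

### D.3 Estimates for Large Output Weights

From now on, integrals start at $t_2$. We show that the following bounds, which hold at $t_2$, persist until $\Lambda n^2$:

1. $\alpha_1\le0$ and $\beta_1\le1$;
2. the trajectory is in $\mathcal I$;
3. $\tfrac12\log n\le-g\le(1-\tfrac12e^{-\Lambda})n$;
4. $V\le\vartheta^2g^2$.

Assume them up to the current time.

**Attention weights.** Bound 1 gives $-1/(n-1)\le\lambda\le0$. By (9), the whole path has length $O(n)$. So $\lambda\beta_{10},\lambda\beta_{12}=O(1)$, and (6) gives $\beta_7,\beta_8,\beta_9,\beta_{11}=O(1)$. Therefore
$$
s_{k-1}=\beta_1+O(1/n),\qquad s_k=\sigma_k+O(1),\qquad s_j=\beta\tau_j+O(1/n)=O(\vartheta)\quad(j>k).
$$
It follows that $h_i\lesssim\omega_i/n$ for all $i$, and
$$
nQ_{k-1}\lesssim1,\qquad nQ_k\asymp e^{\sigma_k}\le\varepsilon,\qquad nQ_j=1+O(\vartheta)\quad(j\ne k-1,k).\tag{17}
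$$
Bound 4 gives $z_k=y(1+O(\vartheta))$, so $r_k\asymp1$ by bound 3.

**Output on wrong tokens.** Define
$$
\Xi_k=\sum_{j\ne k}z_j^2,\qquad\Xi=\mathbb E\Xi_k,\qquad\chi_k=\sqrt{\Xi_k/n}+\sqrt{\Xi/n}+1/n .
$$
Since $\mathcal L=\mathbb E(1-z_k)^2+\Xi\le1$, we have
$$
\Xi\lesssim y,\qquad\mathbb E\chi_k\lesssim\sqrt{y/n}=o(y),\qquad n\,\mathbb E\chi_k^2\lesssim\Xi+1/n.\tag{18}
$$
For $j\ne k-1,k$, we have $z_j=cu_j+g(Q_j-u_j)+\eta h_j=O(\vartheta\omega_j)$. Also $z_{k-1}=\gamma_1+O(1)$ and $|\mathbb Ez_{k-1}|\le1$. Thus $\gamma_1,z_{k-1}=O(1)$ and $\chi_k\lesssim\vartheta$.

Put $d_j=(g/Z)(e^{s_j}-1)$ for $j>k$, and $d_j=0$ otherwise.

**Lemma 4.** *For every admissible $k$,*
$$
|\eta|+|c|\lesssim n\chi_k,\qquad\|d\|\lesssim\sqrt{\Xi_k},\qquad g-\frac{ng}Z=\sum_jd_j+O(1)=O(n\chi_k),
$$
$$
z_k=y+O(\chi_k+\varepsilon y),\qquad r_{k-1}=\gamma_1'/2+O(\chi_k).
$$

*Proof.* For $j\ne k-1,k$ we have exactly $z_j=\rho+\eta h_j+d_j$, where $\rho=\gamma_2(1-\lambda)/n+g/Z$.

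Take even $i\le k/4$ and $i'=i+2\lfloor k/4\rfloor$. The odd terms in (4) give $h_i-h_{i'}\gtrsim1/n$, so $|z_i-z_{i'}|\gtrsim|\eta|/n$. Summing squares over $i$ gives $\eta^2\lesssim n\Xi_k$. Since $\|h\|^2\lesssim1/n$, the coordinates $j\le k-2$ now give $\rho^2\lesssim\Xi_k/n$. The coordinates $j>k$ then give the bound on $\|d\|$.

Next, $g-ng/Z=(g/Z)\sum_j(e^{s_j}-1)$, and the terms $j=k-1,k$ contribute $O(1)$. The identity $c=n\rho+\lambda\gamma_2+(g-ng/Z)$ bounds $c$. The estimate for $z_k$ follows from $\gamma_2=c-g$ and (17).

Finally, $z_{k-1}=\gamma_1+\gamma_2u_{k-1}-ye^{s_{k-1}}+O(\chi_k)$, and the first three terms do not depend on $k$. Compare with $\mathbb Ez_{k-1}=-\gamma_1'/2$, noting that the mean of $\chi$ is at most $2\chi_k$. ∎

By Cauchy–Schwarz, $\langle Q,r\rangle$ and $\langle h,r\rangle$ are $O(\chi_k)$. Likewise $\langle T_j,r\rangle=w_jr_{j-1}+O(\chi_k)$ for $j\ge k-1$. Hence
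$$
-f_k\asymp ye^{\sigma_k},\qquad\sum_{j>k}|f_j|\lesssim|g|\chi_k,\qquad|F_{12}|\lesssim y\,\mathbb E\chi_k\lesssim y/\sqrt n.\tag{19}
$$

### D.4 The Lyapunov Function

By (5) and $\beta'=2\mathbb E\langle r,\partial_\beta z\rangle$, we have $V'=4\mathbb E\langle r,\zeta\rangle$, where
$$
\zeta=\gamma_1e_{k-1}+\tfrac c2(u+Q)+\eta h+\beta\partial_\beta z .
$$
We decompose
$$
\langle r,\zeta\rangle=-\Xi_k+r_k\zeta_k+\sum_{j\ne k}r_j(\zeta-z)_j,
$$
$$
\zeta-z=g(\beta\partial_\beta Q-Q+u)+\tfrac c2(Q-u)+\eta\beta\partial_\beta h.\tag{20}
$$
Put $\tilde s_j=\beta\partial_\beta s_j$. This is zero for $j<k$, equals $\sigma_k$ for $j=k$, and is $s_j+O(1/n)$ for $j>k$. With $\bar s=\sum_jQ_j\tilde s_j=O(\vartheta)$, we have $\beta\partial_\beta Q_j=Q_j(\tilde s_j-\bar s)$.

**Coordinates $j\ne k-1,k$.** Since $se^s=(e^s-1)(1+O(s))$ for small $s$,
$$
gQ_j\tilde s_j=d_j(1+O(\vartheta))+O(1/n),\qquad g\bar s=\sum_id_i+O(\vartheta n\chi_k+1).
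$$
Together with (17) and Lemma 4, this gives
$$
g\beta\partial_\beta Q_j=d_j-\frac1n\sum_id_i+O(\vartheta|d_j|+\vartheta\chi_k+1/n),
$$
$$
g(Q_j-u_j)=d_j-\frac1n\sum_id_i+O(1/n).
$$
The leading terms cancel in (20). Its other two terms are $O(\vartheta\chi_k\omega_j)$ by Lemma 4. So $\zeta-z$ has norm $O(\vartheta\sqrt n\chi_k+n^{-1/2})$ on these coordinates. They contribute $O(\vartheta n\chi_k^2+\chi_k)$ to $\langle r,\zeta\rangle$.

**Coordinate $k$.** Here $\zeta_k=gQ_k(\sigma_k-\bar s)+O(\chi_k)=O(\varepsilon y+\chi_k)$.

**Coordinate $k-1$.** Each term of (20) is $O(y)$. By Lemma 4, the contribution is $O(y|\gamma_1'|+\chi_k)$.

Using (18) and the smallness of $\vartheta$, we obtain
$$
V'\le-2\Xi+O(\varepsilon y+y|\gamma_1'|).
$$
Let $J=\log^2n+\int y$. By (9), $\int y|\gamma_1'|\le\sqrt J=o(J)$. With (16), this proves
$$
V+2\int\Xi\lesssim\varepsilon J.\tag{21}
$$

### D.5 Dynamics of $\gamma_3$

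For $\gamma=(\gamma_1,\dots,\gamma_4)$, equation (5) and Lemma 4 give
$$
(\|\gamma\|^2)'=4\mathbb E\langle r,z\rangle=4y(1-y)+O(\varepsilon y)-4\Xi .
$$
Lemma 4 and (18) also give $|c|,|\eta|\lesssim\sqrt{|g|}$. Hence $\gamma_2=-(1+o(1))g$ and $\|\gamma\|^2=(2+o(1))g^2$.

Define $Y>0$ by $n^2Y^2=\log^2n+2\int y(1-y)$. Bound 3 gives $n^2Y^2\asymp J$. Integrating the last display and using (21) yields $y=Y(1+O(\varepsilon))$. Thus
$$
n^2Y'=\frac{y(1-y)}Y=1-Y+O(\varepsilon).
$$
Since $t_2=o(n^2)$,
$$
y=1-e^{-t/n^2}+O(\varepsilon),\qquad|g|\ge(1-O(\varepsilon))\log n,\qquad g^2\asymp J.\tag{22}
$$
So bound 3 holds strictly. Bound 4 holds strictly too, because $V\lesssim\varepsilon g^2$ and $\vartheta^2=\sqrt\varepsilon$.

Since $n^2Y'\gtrsim1$, we also have $t-t_2\lesssim n^2y$. Then (9) gives
$$
\int\|\theta'\|^2\lesssim y,\qquad\int\|\theta'\|\lesssim|g|.\tag{23}
$$

### D.6 The Head Stays Inverted

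On the face $\beta=-B$, (19) gives $-\mathbb E[w_kf_k]\gtrsim y(K/B)e^{-B}$. This dominates $F_{12}=O(y/\sqrt n)$, so $\beta'<0$.

On the face $\sigma_n=-K$, we have $a\lesssim K/B$ and $-CK\le\sigma_k\le-K$ for a constant $C$. By (19), the first term of (7) is $\gtrsim yKe^{-CK}$, and the second is $O(Ky/\sqrt n)$.

For the third term, (1) gives
$$
\Big\|\sum_jQ_j\partial_\alpha T_j\Big\|\lesssim\frac1n\Big[\Big(\sum_jw_j^2\Big)^{1/2}+\sum_{j\ge4}\frac{w_j}{\sqrt{j-2}}\Big]\lesssim\frac{\sqrt A}n .
$$
The $k$-th coordinate of this vector is $O(a/n)$, so its inner product with $r$ is $O(\sqrt a\,\chi_k)$. By Lemma 4 and (18), the third term is $O(\sqrt a\,n\mathbb E\chi_k^2)=O(y\sqrt{K/B})$.

For $B$ large, we therefore have $\alpha'\gtrsim yKe^{-CK}$. Since $\beta'\le O(y/\sqrt n)$, (2) gives $\sigma_n'<0$. The flow points into $\mathcal I$ on both faces, and bound 2 persists.

### D.7 Dynamics of $\alpha_1$ and $\beta_1$

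**Bounding $\alpha_1$.** We integrate (8) term by term.

- By (23) and $\gamma_1=O(1)$, we have $\int\gamma_2\gamma_1'=[\gamma_1\gamma_2]-\int\gamma_1\gamma_2'=O(|g|)$.
- For $i=7,8,9,11$, we have $\beta_i=O(1)$, so $\int|\beta_iF_i|=O(|g|)$ by (23).
- Since $F_{10}<0$ and $\lambda\le0$, $\beta_{10}$ is nondecreasing. Hence $\beta_{10}F_{10}\le|\beta_{10}(t_2)F_{10}|=o(y)$, which integrates to $o(J)$.
- By (19), (21) and Cauchy–Schwarz, $\int|F_{12}|\lesssim J\sqrt{\varepsilon/n}$. So $|\beta_{12}|\lesssim\tilde O(1/n)+J\sqrt\varepsilon\,n^{-3/2}$. As $J\lesssim n^2$, we get $\int|\beta_{12}F_{12}|\lesssim\varepsilon J$.

With (16) and (22), this gives $\varphi\le-\gamma_2^2/2+O(\varepsilon g^2)<0$. Hence $\alpha_1<0$.

**Bounding $\beta_1$.** Lemma 4 gives $g/Z=-y+O(\chi_k)$ and $\eta/Z=O(\chi_k)$. Substituting into $f_{k-1}$ and using (5),
$$
\beta_1'=e^{s_{k-1}}\big[-y(\gamma_1'-g')+O(\gamma_1'^2+\mathbb E\chi_k^2)\big].
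$$
Since $s_{k-1}=\beta_1+O(1/n)$,
$$
(e^{-\beta_1})'=\frac{(g^2)'}{2n}+y\gamma_1'+O\big(\gamma_1'^2+\mathbb E\chi_k^2+\|\theta'\|/n\big).
$$
Integration by parts and (23) give $\int y\gamma_1'=O(y)$. By (18), (21) and (23), the error terms integrate to $O(y+\varepsilon g^2/n)$. Since $y=o(g^2/n)$,
$$
e^{-\beta_1}\ge1-o(1)+\big(\tfrac12-O(\varepsilon)\big)g^2/n .
$$
Thus $\beta_1\le o(1)$, and bound 1 holds strictly. All four bounds persist until $\Lambda n^2$.

### D.8 The Loss Curve

On $[t_2,\Lambda n^2]$, Lemma 4, (21) and (22) give
$$
\mathcal L(t)=e^{-2t/n^2}+O(\varepsilon)+\Xi(t),\qquad\int_{t_2}^{\Lambda n^2}\Xi\lesssim\varepsilon n^2 .
$$
Since $\Xi\ge0$, we have $\mathcal L(t)\ge e^{-2t/n^2}-O(\varepsilon)$. Since $\mathcal L$ is nonincreasing, averaging over $[t-\sqrt\varepsilon\,n^2,t]$ gives $\mathcal L(t)\le e^{-2t/n^2}+O(\sqrt\varepsilon)$. For $t\le t_2+\sqrt\varepsilon\,n^2$, this upper bound follows instead from $\mathcal L\le1$.

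Before $t_2$, both $\mathcal L$ and $e^{-2t/n^2}$ are $1-o(1)$. After $\Lambda n^2$, both are at most $e^{-2\Lambda}+O(\sqrt\varepsilon)$. Letting $n\to\infty$, then $K\to\infty$, and then $\Lambda\to\infty$ proves the uniform convergence of the loss, as $2/n^2=1/(2N^2)$.

Finally, $t_2=(1+o(1))t_*$, and $K$ and $B$ can be arbitrarily large. The remaining claims of Theorem 1(b) therefore follow from bound 2, (17) and Section D.5. ∎
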